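# Failure of the BFGS method with exact line search for restricted strongly convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The BFGS method with a Wolfe line search is known to converge linearly for restricted strongly convex functions with a Lipschitz-continuous gradient. We show that this result does not extend to exact line searches. For a suitable closed convex set $C\subset\mathbb R^4$, starting point and initial matrix, the method applied to $\frac12\operatorname{dist}(x,C)^2$ never comes within distance one of $C$. We also construct a coercive restricted strongly convex function on $\mathbb R^4$, with condition number arbitrarily close to one, for which suitable initial data lead to only polynomial decrease of the function values and to four cluster points. In both examples every line search has a unique solution, and the same iterates are produced by the whole convex Broyden class, including DFP. In contrast, for restricted strongly convex functions with a Lipschitz-continuous gradient, the function values converge linearly if the set of minimizers is affine, and at the rate $O(1/k)$ if it is bounded.

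**Key words.** BFGS, DFP, exact line search, restricted strong convexity, counterexample

**AMS subject classifications.** 65K05, 90C25, 90C53

## 1. Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a convex function whose gradient has Lipschitz constant $L$, and which attains its minimum $f_{min}$ on a set $X_f$. It is called *restricted strongly convex* on $\mathbb R^n$ with constant $\nu>0$ if
$$\langle\nabla f(x),x-P_{X_f}(x)\rangle\ge\nu\operatorname{dist}(x,X_f)^2\quad\text{for all }x,\tag{1.1}$$
where $P_{X_f}$ is the orthogonal projection onto $X_f$. With $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the BFGS method reads
$$s_k=-t_kB_k^{-1}g_k,\qquad B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{\langle s_k,B_ks_k\rangle}+\frac{y_ky_k^T}{\langle y_k,s_k\rangle},\tag{1.2}$$
where $B_0$ is symmetric positive definite. The line search is *exact* if $\langle g_{k+1},s_k\rangle=0$.

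Schöpfer [13] proved that (1.1) can replace strong convexity in the linear convergence theory of many descent methods. His theorems cover exact line searches for restarted conjugate gradient methods, and for quasi-Newton methods with bounded $B_k$ and $B_k^{-1}$. His theorem on the BFGS method itself [13, Theorem 3.7] requires the Wolfe conditions. The same is true of the recent explicit bounds of Ding, Jin, Yang and Zhou [3]. They also show that Wolfe steps give $\min_{j\le k}\|g_j\|=O(k^{-1/2})$ for every convex function that is bounded below and has a Lipschitz-continuous gradient.

One would expect exact line searches to do at least as well. For strongly convex functions they give linear convergence, see Powell [10] and Jin, Jiang and Mokhtari [6]. For twice continuously differentiable convex functions with a bounded level set, Powell [11] proved that the function values converge to the minimum. His results are stated for DFP and apply to BFGS by Dixon's theorem [4].

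Here we show that under (1.1) the outcome depends on the shape of $X_f$.

- If $X_f$ is affine, the function values converge linearly. If it is bounded, they converge at the rate $O(1/k)$ (Theorem 3.1).
- If $X_f$ is unbounded, the method can fail completely. For suitable $C\subset\mathbb R^4$, $x_0$ and $B_0$, the function $f=\frac12\operatorname{dist}(\cdot,C)^2$ gives $\|g_k\|>1$ for all $k$ (Theorem 4.6). Here $L=\nu=1$, and one gradient step of length one would solve the problem.
- Compactness of $X_f$ does not restore linear convergence. For suitable $f$ on $\mathbb R^4$, $x_0$ and $B_0$, the gap $f_k-f_{min}$ is of the exact order of a fixed negative power of $k$, and $L/\nu$ can be arbitrarily close to one (Theorem 4.7).

Both examples can be transformed to have $B_0=I$, at the price of a larger ratio $L/\nu$. The second one also addresses a question raised after Lemma 3.3 in [13], where Wolfe step lengths are bounded by a multiple of $\|B_k\|$ and an upper bound for exact step lengths is left open. In our example the $B_k$ are bounded and the $t_k$ are not.

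The earlier failures of BFGS known to us use nonconvex functions, as in Mascarenhas [9] and Dai [2], or nonsmooth ones, as in Lewis and Overton [7] and Xie [15]. The smooth convex example of Liu, Li and Wen [8] for exact line searches has Q-order one, but still converges superlinearly. Gonzaga [5] and Bolte and Pauwels [1] gave convex examples in which steepest descent with exact line search has several cluster points. From [2, 9] we take the strategy of constructing the iterates first and fitting a function afterwards. The difficulty here is that the iterates must lie in convex position, although they keep circling without much progress.

Section 2 provides functions with prescribed gradients. Section 3 contains the convergence results and a way to generate BFGS sequences, and section 4 contains the counterexamples.

## 2. Restricted strong convexity and interpolation

Norms are Euclidean unless indicated. A convex function with $L$-Lipschitz gradient satisfies the standard inequality
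$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{2.1}$$
By Lemma 2.2 in [13], condition (1.1) implies
$$\tfrac\nu2\operatorname{dist}(x,X_f)^2\le f(x)-f_{min}\le\tfrac1\nu\|\nabla f(x)\|^2.\tag{2.2}$$
We need the converse statement [13, Lemma 2.4] with a sharper constant.

**Lemma 2.1.** *Let $f$ be convex with $L$-Lipschitz gradient, and let $f-f_{min}\ge\frac\mu2\operatorname{dist}(\cdot,X_f)^2$ with $0<\mu\le L$. Then (1.1) holds with $\nu=L-\sqrt{L^2-L\mu}$.*

*Proof.* For $x\notin X_f$ put $d=x-P_{X_f}(x)$ and $r=\langle\nabla f(x),d\rangle/\|d\|^2$. Inequality (2.1) with $y=P_{X_f}(x)$ gives $r\ge\frac\mu2+\frac{r^2}{2L}$, hence $r\ge\nu$. □

The function $\frac12\operatorname{dist}(\cdot,C)^2$ for a closed convex set $C$ has gradient $x-P_C(x)$ and constants $L=\nu=1$. In the next two lemmas, sequences $x_k,g_k\in\mathbb R^n$ are given, $p_k:=x_k-g_k$, and $C$ is the closed convex hull of the $p_k$.

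**Lemma 2.2.** *Suppose that for every $k$ there is $\alpha_k>0$ such that $\langle g_k,p_k-p_l\rangle\ge\alpha_k\|p_k-p_l\|$ for all $l$. Then $f=\frac12\operatorname{dist}(\cdot,C)^2$ satisfies $\nabla f(x)=g_k$ if and only if $x=x_k$.*

*Proof.* The set of all $p$ with $\langle g_k,p_k-p\rangle\ge\alpha_k\|p_k-p\|$ is closed and convex, so it contains $C$. Hence $p_k$ is the only maximizer of $\langle g_k,\cdot\rangle$ on $C$. The equation $x-P_C(x)=g_k$ says precisely that $x-g_k$ is such a maximizer. □

The following is a variant of the interpolation theorem of Taylor, Hendrickx and Glineur [14], and uses their conjugation argument.

**Lemma 2.3.** *Let $0<\mu<1<L$, and let the sequences $x_k,g_k$ be bounded. Suppose that numbers $f_k$ satisfy, for every $k$,*

(a) $f_k\ge\frac12\big(\mu+\frac{(1-\mu)^2}{L-\mu}\big)\|g_k\|^2$,

(b) $\inf_{l\ne k}\big(f_l-f_k+\langle g_k,x_k-x_l\rangle-\frac1{2L}\|g_k-g_l\|^2\big)>0$,

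(c) $\inf_l\langle g_k,x_k-p_l\rangle>f_k+\frac1{2L}\|g_k\|^2$.

*Then there is a convex function $f$ with $L$-Lipschitz gradient such that*
$$\tfrac\mu2\operatorname{dist}(\cdot,C)^2\le f\le\tfrac L2\operatorname{dist}(\cdot,C)^2,$$
*$f(x_k)=f_k$, and $\nabla f(x)=g_k$ if and only if $x=x_k$.*

*Proof.* Let $\mathcal Q$ consist of the quadratics $q_k(x)=f_k+\langle g_k,x-x_k\rangle+\frac L2\|x-x_k\|^2$ and $q_p(x)=\frac L2\|x-p\|^2$ for $p\in C$. Their conjugates are
$$q_k^*(g)=\langle g,x_k\rangle-f_k+\tfrac1{2L}\|g-g_k\|^2,\qquad q_p^*(g)=\langle g,p\rangle+\tfrac1{2L}\|g\|^2.$$
These differ from $\frac1{2L}\|g\|^2$ by affine functions whose slopes are bounded and whose constant terms are bounded above. Thus $\Phi=\sup_{q\in\mathcal Q}q^*$ is finite and $\frac1L$-strongly convex, and $f:=\Phi^*$ has an $L$-Lipschitz gradient.

By (b) and (c) we have $\Phi=q_k^*$ near $g_k$. Hence $\partial\Phi(g_k)=\{x_k\}$, which gives the assertions about $x_k$. From $\Phi\ge q_p^*$ we get $f\le q_p$, which is the upper bound. Completing the square shows that (a) implies $q_k\ge\frac\mu2\|\cdot-p_k\|^2$. So the convex function $\frac\mu2\operatorname{dist}(\cdot,C)^2$ lies below every member of $\mathcal Q$, and conjugating twice shows that it lies below $f$. □

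## 3. The BFGS method with exact line search

An *exact BFGS sequence* is an infinite sequence $(x_k,g_k,B_k,t_k)$ with $g_k\neq0$, $t_k>0$ and $B_k$ symmetric positive definite, which satisfies (1.2) and $\langle g_{k+1},s_k\rangle=0$. This definition involves no objective function. With
$$\delta_k=-\langle g_k,s_k\rangle=\langle y_k,s_k\rangle,\qquad h_k=\delta_k/t_k,$$
the update takes the form
$$B_{k+1}=B_k-\frac{g_kg_k^T}{h_k}+\frac{y_ky_k^T}{\delta_k}.\tag{3.1}$$
We first record what Powell's trace and determinant argument [12] yields, following its use in [13].

**Theorem 3.1.** *Let $f$ be convex with Lipschitz-continuous gradient and satisfy (1.1). Consider an exact BFGS sequence with $g_k=\nabla f(x_k)$.*

(a) *If $X_f$ is affine, then $f_k-f_{min}\le q^k(f_0-f_{min})$ for some $q\in(0,1)$.*

(b) *If $X_f$ is bounded, then $f_k-f_{min}=O(1/k)$.*

*Proof.* Put $K_0=\operatorname{tr}B_0+L$. Since $\|y_j\|^2\le L\delta_j$, formula (3.1) gives
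$$\operatorname{tr}B_k+\sum_{j<k}\frac{\|g_j\|^2}{h_j}\le K_0k\quad\text{for }k\ge1.$$
Moreover $\det B_{j+1}=\det B_j/t_j$, so $\prod_{j<k}t_j\ge\det B_0/(K_0k)^n$. Let $r_j=\delta_j/\|g_j\|^2=t_jh_j/\|g_j\|^2$. The inequality of arithmetic and geometric means gives first $\prod_{j<k}r_j\ge c^k$ for some $c>0$, and then
$$\sum_{j<k}r_j^2\ge c^2k.\tag{3.2}$$
For $E_j=f_j-f_{min}$, inequalities (2.1) and (2.2) yield $E_j-E_{j+1}\ge\frac1{2L}\|y_j\|^2$ and $\delta_j\ge\nu r_jE_j$.

In case (a) all gradients are orthogonal to the directions of $X_f$, because $\langle\nabla f(x),\cdot\rangle$ is bounded above on $X_f$. Therefore
$$\delta_j\le\|y_j\|\big(\operatorname{dist}(x_j,X_f)+\operatorname{dist}(x_{j+1},X_f)\big)\le\|y_j\|\sqrt{8E_j/\nu},$$
and so $E_{j+1}\le E_j\exp(-\nu^3r_j^2/(16L))$. In case (b) we have $\|s_j\|\le K$ for some $K$ by (2.2). Hence $\delta_j\le K\|y_j\|$ and $1/E_{j+1}-1/E_j\ge\nu^2r_j^2/(2LK^2)$. Both assertions now follow from (3.2). □

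**Remark 3.2.** Case (a) includes all twice continuously differentiable $f$. Indeed, if $X_f$ is not affine, it has a relative boundary point $\hat x$ with a unit normal $d$ parallel to its affine hull. The Hessian at $\hat x$ annihilates $X_f-\hat x$ and hence $d$. Thus $f(\hat x+td)-f_{min}=o(t^2)$, contrary to (2.2).

The next lemma produces exact BFGS sequences from a matrix identity. We denote the standard unit vectors by $e_1,e_2,\dots$

**Lemma 3.3.** *Let $g_k,w_k,z_k\in\mathbb R^4$ and $\delta_k,h_k>0$ be given for $k\ge k_1$, and put $y_k=g_{k+1}-g_k$. Suppose that the matrices $F_k=(g_{k+1},y_k,w_k,z_k)$ are invertible and that*
$$\frac{y_ky_k^T}{\delta_k}+w_kw_k^T+z_kz_k^T=\frac{g_{k+2}g_{k+2}^T}{h_{k+2}}+w_{k+1}w_{k+1}^T+z_{k+1}z_{k+1}^T.\tag{3.3}$$
*Then $t_k=\delta_k/h_k$ and*
$$s_{k+1}=-\delta_{k+1}F_k^{-T}e_1,\qquad B_{k+1}=\frac{g_{k+1}g_{k+1}^T}{h_{k+1}}+\frac{y_ky_k^T}{\delta_k}+w_kw_k^T+z_kz_k^T$$
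*define an exact BFGS sequence for $k>k_1$, with arbitrary first iterate. Moreover $w_k$ and $z_k$ are orthogonal to $s_k$.*

*Proof.* The matrix $B_{k+1}$ is positive definite. The vector $s_{k+1}$ is orthogonal to $y_k,w_k,z_k$, and $\langle g_{k+1},s_{k+1}\rangle=-\delta_{k+1}$. Hence $B_{k+1}s_{k+1}=-t_{k+1}g_{k+1}$. The quadratic form on the left of (3.3) vanishes at $s_{k+1}$, so $s_{k+1}$ is also orthogonal to $g_{k+2},w_{k+1},z_{k+1}$. Finally, (3.3) gives (3.1). □

## 4. Counterexamples

In both examples the first three coordinates of the iterates follow a polygon in $\mathbb R^3$. A long step runs along each edge, and a short step is taken at each vertex. The gradients point almost in the fourth direction, in which hardly any progress is made.

We first construct the polygons, then a model in which the short steps have length zero, and then correct the model to an exact BFGS sequence. The letter $K$ denotes positive constants that do not depend on the running indices.

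### 4.1. Two polygons

For vertices $v_j\in\mathbb R^3$ and normals $N_j\in\mathbb R^3$, defined for all large $j$, put
$$u_j=v_{j+1}-v_j,\qquad\sigma(j,i)=\langle N_j,v_j-v_i\rangle,\qquad d_j=\det(N_j,N_{j+1},N_{j+2}).$$
We call the polygon *admissible* if $d_j\ne0$, $\sigma(j,j-1)=0$, $\sigma(j,j+1)=1$, and $\sigma(j,i)>0$ for $i\notin\{j-1,j\}$. We then define
$$\xi_j=\sigma(j+2,j),\qquad\eta_j=1-\sigma(j,j+2),\qquad\chi_j=\xi_{j+1}d_j/d_{j+1}.$$
These definitions give
$$\langle N_{j-1},u_j\rangle=\eta_{j-1},\quad\langle N_j,u_j\rangle=-1,\quad\langle N_{j+1},u_j\rangle=0,\quad\langle N_{j+2},u_j\rangle=\xi_j.\tag{4.1}$$
We also have
$$N_j+\eta_jN_{j+1}-\chi_j\big(N_{j+1}+N_{j+3}/\xi_{j+1}\big)\in\mathbb RN_{j+2},\tag{4.2}$$
because this vector lies in the span of $N_{j+1},N_{j+2}$ by Cramer's rule, and is orthogonal to $u_{j+1}$ by (4.1).

**Lemma 4.1.** *For every $\tau\ge4$ there is an admissible polygon with $\xi_j=\frac5{4\tau^3}$, $\eta_j=\frac14$, $\chi_j=\frac54$, $d_j=d_0\tau^{-3j}$, $\|v_j\|\le K(\tau+1)^j$, $\|N_j\|\le K(\tau-1)^{-j}$, and*
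$$K\sigma(j,i)\ge\max\big\{1,\ (\tau-1)^{i-j},\ (\tau+1)^{-j}\|v_i\|\big\}\quad\text{for }i\notin\{j-1,j\}.\tag{4.3}$$

*Proof.* Define $A$ by $Ae_1=\tau e_2$, $Ae_2=\tau e_3$ and $Ae_3=\tau e_1+e_3$. Its singular values lie in $[\tau-1,\tau+1]$, its determinant is $\tau^3$, and $A^3=A^2+\tau^3I$. For $j\in\mathbb Z$ let
$$v_j=A^j(A-I)^{-1}e_1,\qquad N_j=(A^{-j})^T\big(-1,\tfrac1{4\tau},\tfrac1{4\tau^2}\big)^T.$$
Then $u_j=A^je_1$, and $\sigma(j,i)=\sigma_{i-j}$ depends only on $i-j$. The differences $q_m=\sigma_{m+1}-\sigma_m=-\langle N_0,u_m\rangle$ satisfy
$$q_0=1,\qquad q_1=q_2=-\tfrac14,\qquad q_{m+3}=q_{m+2}+\tau^3q_m.$$
Hence $(\sigma_1,\sigma_2,\sigma_3)=(1,\frac34,\frac12)$, and $(q_3,q_4,q_5)=(\tau^3-\frac14,\ \frac34\tau^3-\frac14,\ \frac12\tau^3-\frac14)$ is positive. For $m\ge0$ the vectors $u_m$ are nonnegative, so $\|u_m\|_1$ obeys the same recursion as $q_m$. It follows that $\|u_m\|_1\le Kq_m$ for $m\ge3$. Thus for $m\ge1$ we have $K\sigma_m\ge1+\sum_{0\le r<m}\|u_r\|$, and after enlarging $K$,
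$$K\sigma_m\ge\max\{1,(\tau-1)^m,\|v_m\|\}.\tag{4.4}$$

Going backwards, we find $q_{-1}=0$, $q_{-2}=-\frac5{4\tau^3}$, $q_{-3}=\tau^{-3}$, and inductively $|q_m|\le\frac18$ for all $m<0$. Summing the recursion gives $\tau^3\sigma_{-m}=\frac14+q_{2-m}$. This equals $0$ for $m=1$, equals $\frac54$ for $m=2$, and is at least $\frac18$ for $m\ge3$. Since the $v_m$ with $m<0$ are bounded, (4.4) also holds for $m\le-2$. Now (4.3) follows for $j\ge0$ from $v_i=A^jv_{i-j}$.

Finally, the matrix $(\langle N_j,u_i\rangle)_{0\le i,j\le2}=(-q_{i-j})$ is strictly diagonally dominant, so $d_0\ne0$. The remaining assertions follow directly from the definitions. □

**Lemma 4.2.** *There is an admissible polygon whose vertices converge, along the residue classes of $j$ modulo $4$, to the four vertices of a tetrahedron. The sequences $N_j$ and $1/d_j$ are bounded, $(\xi_j,\eta_j,\chi_j)\to(\frac12,\frac12,-\frac12)$, and*
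$$K\sigma(j,i)\ge\min\{i,j\}^{-6}\ \text{ for }i\notin\{j-1,j\},\qquad\sigma(j,i)\ge\tfrac13\ \text{ for }i-j\equiv1,2\pmod4.\tag{4.5}$$

*Proof.* Let $b_j(v)$ be the barycentric coordinates with respect to a tetrahedron, indexed modulo $4$. Put $\alpha_j=(-1)^jj^{-2}$ and
$$\ell_j(\alpha,v)=b_{j+1}(v)+(\tfrac12+\alpha)\,b_{j+2}(v)+\alpha^2\big(b_j(v)+2b_{j+3}(v)\big).$$
Let $v_i$ be the point whose coordinates $(b_i,b_{i+1},b_{i+2},b_{i+3})$ are proportional to
$$(1-2r_i,\ \alpha_i+\alpha_i^2,\ -2\alpha_i,\ r_i).$$
Up to the normalizing factor we have
$$\ell_i(\alpha,v_i)=(\alpha-\alpha_i)^2,\qquad\ell_{i+1}(\alpha,v_i)=-2\alpha_i+(\tfrac12+\alpha)r_i+\alpha^2(2+\alpha_i+\alpha_i^2-4r_i).$$
Choose $r_i$ so that $\alpha_{i+1}$ is a root of the second quadratic. This linear equation gives $r_i=4\alpha_i+O(i^{-4})$, so the normalizing factor tends to one. The other root is
$$-2\alpha_i-\alpha_{i+1}+O(i^{-4})=\alpha_{i-1}+O(i^{-4}).$$

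Let $i,j$ be large. If $j\equiv i\pmod 4$ and $j\ne i$, then $K|\alpha_j-\alpha_i|\ge\min\{i,j\}^{-3}$. If $j\equiv i+1$ and $j\ne i+1$, then $j\le i-3$ or $j\ge i+5$. Hence $\alpha_j$ lies outside the interval between the two roots, at distance at least $\min\{i,j\}^{-3}/K$. In both cases $K\ell_j(\alpha_j,v_i)\ge\min\{i,j\}^{-6}$. For $i\equiv j+1$ and $i\equiv j+2$, the value $\ell_j(\alpha_j,v_i)$ tends to $1$ and $\frac12$, respectively, as $i,j\to\infty$.

Define $N_j$ by $\langle N_j,v_j-v\rangle=\ell_j(\alpha_j,v)/\ell_j(\alpha_j,v_{j+1})$. This gives (4.5) and the limits of $\xi_j$ and $\eta_j$. Along residue classes, $-N_j$ tends to the gradient of $b_{j+1}+\frac12b_{j+2}$. These four functions form a basis of the affine functions, and their sum is constant. So their gradients span $\mathbb R^3$ and sum to zero. Hence any three of them are independent, and $d_{j+1}/d_j\to-1$. □

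### 4.2. A model with short steps of length zero

Let $M$ be a large integer. We treat an unbounded case (U) and a bounded case (B) together, with the following data.

| | (U) | (B) |
|---|---|---|
| polygon | Lemma 4.1 with $\tau=4^M$ | Lemma 4.2 |
| $\Lambda_j$ | $2^j$ | $j$ |
| length scale $R_j$ | $\tau^j$ | $1$ |
| gradient scale $\rho_j$ | $1$ | $j^{-2M}$ |
| $\Delta_j$ for even $j$ | $(\tau/2)^j$ | $\rho_j/j$ |
| $\Delta_j$ for odd $j$ | $\tau^{-5}(\tau/2)^j$ | $\rho_j/j^3$ |
| fourth gradient component | $\gamma_k=1+1/k$ | $\gamma_{2j-1}=\rho_j,\ \ \gamma_{2j}=\rho_j(1+1/j)$ |

In both cases we put
$$\varepsilon_j=\Lambda_j^{-M}=\sqrt{\rho_j/R_j},\qquad G_j=\Delta_{j+1}/\Delta_j,\qquad\psi_k=\gamma_{k+1}-\gamma_k.$$
From now on, iteration indices $k,l$ correspond to the vertex indices $j=\lceil k/2\rceil$ and $i=\lceil l/2\rceil$.

We write $Y_j=O^*(Z_j)$ if $\|Y_j\|\le K\Lambda_j^aZ_j$ with an exponent $a$ that **does not depend on $M$**. The constant $K$ may depend on $M$. Only finitely many such estimates occur. We can therefore fix $M$ large compared with all their exponents, and afterwards restrict to sufficiently large indices. In particular, the tails of a series with terms $O^*(\varepsilon_j)$ or $O^*(\varepsilon_j^2)$ are again of that form. Lemmas 4.1 and 4.2 and the table give
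$$v_j=O^*(R_j),\quad N_j=O^*(R_j^{-1}),\quad d_j^{-1}=O^*(R_j^3),\quad\Delta_j^{\pm1}=O^*\big((\rho_jR_j)^{\pm1}\big).$$

**Lemma 4.3.** *There are vectors $\bar w_k\in\mathbb R^3$ and numbers $\beta_j>0$, $\theta_j\in(0,1)$, $\kappa_k\in\mathbb R$ such that*
$$\bar g_{2j-1}=\Delta_jN_j,\quad\bar g_{2j}=\Delta_j(N_j+\beta_jN_{j+1}),\quad\lambda_{2j-1}=G_j/\beta_j,\quad\lambda_{2j}=G_j\beta_{j+1}\xi_j$$
*and $\bar y_k=\bar g_{k+1}-\bar g_k$ have the following properties.*

(a) *For $k=2j$ we have $\theta_j=1-\kappa_k^2\Delta_j$ and*
$$\bar g_{k+2}=\lambda_k\Big(\bar y_k+\frac{\kappa_k\Delta_j}{\sqrt{\theta_j}}\bar w_k\Big),\qquad\bar w_{k+1}=\sqrt{\theta_j}\,\bar w_k-\kappa_k\bar y_k.$$

(b) *For $k=2j-1$ we have $\bar g_{k+2}=\lambda_k\bar y_k$ and $\bar w_{k+1}=\bar w_k-\kappa_k\bar y_k$.*

(c) *We have $\theta_j\ge1/K$ and $\frac1{K(1+G_j)}\le\beta_{j+1}\le K$. Moreover*
$$\bar g_k=O^*(\rho_j),\qquad\bar w_k=O^*(\varepsilon_j),\qquad\lambda_k^{\pm1}=O^*(1),\qquad\kappa_k=O^*(\varepsilon_j/\rho_j),$$
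*and $\det(\bar g_{k+1},\bar y_k,\bar w_k)^{-1}=O^*(\rho_j^{-2}\varepsilon_j^{-1})$.*

*Proof.* Let $\xi,\eta>0$ be the infima of $\xi_j,\eta_j$ over the large indices. By the choice of $\Delta_j$, we have $G_j\ge4/(\xi\eta)$ for large odd $j$. Start at a large even index with $\omega_j=1$ and $\beta_j=\eta/2$, and define
$$\theta_j=\frac{\omega_j^2}{\omega_j^2+\Delta_j},\qquad\omega_{j+1}=\frac{\chi_j\omega_j}{\sqrt{\theta_j}},\qquad\beta_{j+1}=\frac{\theta_j}{\xi_j(G_j+\eta_j-\beta_j)}.\tag{4.6}$$
Induction gives $0<\beta_j\le\eta/2$ for even $j$ and $0<\beta_j\le2/(\xi\eta)$ for odd $j$.

Let $\hat\Delta_j$ be $(\tau/2)^j$ in case (U) and $\rho_j/j$ in case (B). We have $\omega_{j+1}^2=\chi_j^2(\omega_j^2+\Delta_j)$ and $\lim\chi_j^2<\lim\hat\Delta_{j+1}/\hat\Delta_j$, so $\omega_j^2\le K\hat\Delta_j$. The same recursion gives $K\omega_j^2\ge\Delta_{j-1}+\Delta_{j-2}$, so $K\omega_j^2\ge\hat\Delta_j$. This proves the bounds for $\theta_j$ and $\beta_{j+1}$.

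Now set $\kappa_{2j}=\sqrt{\theta_j}/\omega_j$ and
$$\bar w_{2j}=\omega_j\Big(N_j+\Big(\frac1{\xi_j\beta_{j+1}}-G_j+\beta_j\Big)N_{j+1}+\frac1{\xi_j}N_{j+2}\Big),$$
$$\bar w_{2j+1}=\frac{\omega_j}{\sqrt{\theta_j}}\Big(N_j+\eta_jN_{j+1}+\frac{\theta_j}{\xi_j}N_{j+2}\Big).$$
Since $\bar y_{2j}=\Delta_j\big((G_j-\beta_j)N_{j+1}-N_j\big)$, assertion (a) follows by comparing coefficients. The comparison uses $\theta_j\Delta_j/\omega_j^2=1-\theta_j$ and $\theta_j/(\xi_j\beta_{j+1})=G_j+\eta_j-\beta_j$.

For (b) we have $\bar y_{2j-1}=\Delta_j\beta_jN_{j+1}$, which gives the first equation. By (4.2) and (4.6), the difference $\bar w_{2j}-\bar w_{2j-1}$ is a multiple of $N_{j+1}$. This defines $\kappa_{2j-1}$.

The size estimates in (c) follow from these formulas, where for $\kappa_{2j-1}$ we use $\|N_{j+1}\|\ge1/\|u_{j+1}\|$. The determinant equals $\Delta_j\Delta_{j+1}\omega_jd_j/\xi_j$ for $k=2j$, and $\Delta_j^2\beta_j\omega_jd_{j-1}/\chi_{j-1}$ for $k=2j-1$. This gives the last estimate. □

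### 4.3. Exact BFGS sequences near the model

For an exact BFGS sequence we write
$$S(k,l)=\langle g_k,x_k-x_l\rangle,$$
so that $S(k,k)=S(k,k-1)=0$.

**Lemma 4.4.** *In both cases there is an exact BFGS sequence in $\mathbb R^4$, defined for large $k$, with*
$$g_k=(\bar g_k,\gamma_k)+O^*(\varepsilon_j\rho_j),\qquad x_k=(v_j,0)+O^*(\varepsilon_jR_j),\tag{4.7}$$
*and with the following properties.*

(a) *$S(k,k+1)\ge4\rho_j^2$ and $S(k,k-2)\ge4\rho_j^2$.*

(b) *The matrices $B_k$ are bounded. The step lengths $t_k$ are bounded in case (U) and unbounded in case (B).*

(c) *In case (B), $\langle e_4,x_k\rangle<0$.*

*Proof.* **Step 1: a linear recursion that implies (3.3).** Put
$$D_{2j}=\Delta_j,\qquad D_{2j-1}=\frac{\gamma_{2j+1}\Delta_{j+1}}{\lambda_{2j-1}^2\varepsilon_jR_j}.$$
Then
$$D_{2j}^{\pm1}=O^*\big((\rho_j^2/\varepsilon_j^2)^{\pm1}\big),\qquad D_{2j-1}^{\pm1}=O^*\big((\rho_j^2/\varepsilon_j)^{\pm1}\big).\tag{4.8}$$
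For large $k$ we can therefore define positive numbers
$$\delta_k=D_k-\psi_k^2,\qquad c_k=\sqrt{1-\kappa_k^2D_k},\qquad\hat h_k=\frac{\lambda_k^2D_k}{c_k^2},\qquad h_{k+2}=\hat h_k+\gamma_{k+2}^2.$$
Here $c_{2j}=\sqrt{\theta_j}$ and $c_{2j-1}=1+O^*(\varepsilon_j)$. The ratios $\delta_k/D_k$ and $h_{k+2}/\hat h_k$ are also $1+O^*(\varepsilon_j)$.

Define the $4\times4$ matrix $T_k$ by $(g,y,w,z)\,T_k=(g^+,\,g^+-g,\,w^+,\,z^+)$, where
$$\begin{aligned}
\hat y&=y-\psi_kz,&\hat z&=\frac{\delta_kz+\psi_ky}{\sqrt{\delta_kD_k}},\\
\hat g&=\lambda_k\Big(\hat y+\frac{\kappa_kD_k}{c_k}w\Big),\qquad&w^+&=c_kw-\kappa_k\hat y,\\
g^+&=\hat g+\gamma_{k+2}\hat z,&z^+&=\frac{\hat h_k\hat z-\gamma_{k+2}\hat g}{\sqrt{\hat h_kh_{k+2}}}.
\end{aligned}\tag{4.9}$$
The three lines of (4.9) are plane rotations of pairs of columns:
$$\Big(\frac y{\sqrt{\delta_k}},z\Big)\mapsto\Big(\frac{\hat y}{\sqrt{D_k}},\hat z\Big),\quad\Big(\frac{\hat y}{\sqrt{D_k}},w\Big)\mapsto\Big(\frac{\hat g}{\sqrt{\hat h_k}},w^+\Big),\quad\Big(\frac{\hat g}{\sqrt{\hat h_k}},\hat z\Big)\mapsto\Big(\frac{g^+}{\sqrt{h_{k+2}}},z^+\Big).$$
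A rotation preserves the sum of the two outer products. Hence every invertible solution of $F_{k+1}=F_kT_k$ satisfies the assumptions of Lemma 3.3.

**Step 2: the model almost solves the recursion.** Let $\bar F_k$ have the columns $(\bar g_{k+1},\gamma_{k+1})$, $(\bar y_k,\psi_k)$, $(\bar w_k,0)$ and $e_4$. By Lemma 4.3(c) and Cramer's rule,
$$\big(\bar F_k\operatorname{diag}(\rho_j,\rho_j,\varepsilon_j,1)^{-1}\big)^{\pm1}=O^*(1).\tag{4.10}$$
Apply (4.9) to $\bar F_k$. The first line gives $\hat y=(\bar y_k,0)$ and $\hat z=\sqrt{D_k/\delta_k}\,(\psi_k\bar y_k/D_k,\,1)$. By Lemma 4.3 and (4.8), the second line gives
$$\hat g=(\bar g_{k+2},0)+O^*(\varepsilon_j\rho_j),\qquad w^+=(\bar w_{k+1},0)+O^*(\varepsilon_j^2),$$
and these two errors vanish for even $k$. The third line then gives
$$g^+=(\bar g_{k+2},\gamma_{k+2})+O^*(\varepsilon_j\rho_j),\qquad z^+=e_4+O^*(\varepsilon_j).$$
Together with (4.10) this shows that
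$$\bar F_kT_k=(I+\Xi_k)\bar F_{k+1}\quad\text{with}\quad\Xi_k=O^*(\varepsilon_j).$$

For Step 5 we need the first three coordinates $\zeta_k$ of $\Xi_ke_4=z^+-e_4$ more precisely. They equal $\psi_k\bar y_k/D_k-\gamma_{k+2}\bar g_{k+2}/\hat h_k+O^*(\varepsilon_j^2)$. By (4.8), Lemma 4.3(b) and the definition of $D_{2j-1}$,
$$\zeta_{2j}=O^*(\varepsilon_j^2),\qquad\zeta_{2j-1}=\pi_jR_jN_{j+1}+O^*(\varepsilon_j^2),\qquad\pi_j:=\varepsilon_j\Big(\frac{\lambda_{2j-1}\psi_{2j-1}}{\gamma_{2j+1}}-1\Big).\tag{4.11}$$

**Step 3: an exact solution.** The product $V_k=(I+\Xi_k)(I+\Xi_{k+1})\cdots$ converges, and
$$V_k=I+\sum_{m\ge k}\Xi_m+O^*(\varepsilon_j^2)=I+O^*(\varepsilon_j).\tag{4.12}$$
For large $k$ the matrices $F_k=V_k^{-1}\bar F_k$ are invertible and satisfy $F_{k+1}=F_kT_k$. Lemma 3.3 yields an exact BFGS sequence, and its gradients satisfy (4.7).

The steps are $s_k=V_{k-1}^T\bar s_k$, where $\bar s_k=-\delta_k\bar F_{k-1}^{-T}e_1$ is orthogonal to $e_4$. By (4.1) and the formula for $\bar w_{2j-1}$ we have $\bar F_{2j-1}^T(u_j,0)=-\Delta_je_1$. With (4.8) and (4.10) we obtain
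$$\bar s_{2j}=\big(1+O^*(\varepsilon_j^2)\big)(u_j,0),\qquad\bar s_{2j-1}=O^*(\varepsilon_jR_j).\tag{4.13}$$
Thus $s_{2j}-(u_j,0)$ and $s_{2j-1}$ are $O^*(\varepsilon_jR_j)$. In case (U) this bound grows geometrically, and summation gives (4.7) for any first iterate. In case (B) it is summable. We choose the first iterate so that $x_k-(v_j,0)\to0$, and (4.7) follows by summing the tails.

**Step 4: assertions (a) and (b).** We have $S(k,k+1)=\delta_k$. Since $w_k$ and $z_k$ are orthogonal to $s_k$, the formulas (4.9) give
$$S(k+2,k)=\langle g_{k+2},s_k\rangle=\Big(\lambda_k+\frac{\gamma_{k+2}\psi_k}{\sqrt{\delta_kD_k}}\Big)\delta_k=\big(\lambda_k+O^*(\varepsilon_j)\big)\delta_k.$$
Now (a) follows from (4.8) and $\lambda_k^{-1}=O^*(1)$.

The formula for $B_k$ in Lemma 3.3, together with (4.8), shows that $B_k\to e_4e_4^T$. Moreover
$$t_{k+2}=(1+o(1))\frac{c_k^2D_{k+2}}{\lambda_k^2D_k}.$$
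In case (U) the numbers $G_j,\beta_j,\lambda_k$ are bounded and bounded away from zero, so this expression is bounded. In case (B), for $k=2j$ it equals $(1+o(1))\,\theta_j/(G_j\beta_{j+1}^2\xi_j^2)$. This tends to infinity along even $j$, where $G_j\to0$.

**Step 5: assertion (c).** In case (B), formulas (4.11)–(4.13) give
$$\langle e_4,s_{2j}\rangle=\sum_{m\ge j}\pi_m\langle N_{m+1},u_j\rangle+O^*(\varepsilon_j^2),\qquad\langle e_4,s_{2j-1}\rangle=O^*(\varepsilon_j^2).$$
Sum over $k\ge l$ and interchange the absolutely convergent sums. Since $\langle e_4,x_k\rangle\to0$, we get
$$-\langle e_4,x_l\rangle=\sum_{m\ge i}\pi_m\,\sigma(m+1,i)+O^*(\varepsilon_i^2).$$
We have $\pi_m\ge-m^{-M}$ and $0\le\sigma\le K$, so the negative terms contribute at least $-Ki^{1-M}$.

For odd $m$ we have $\lambda_{2m-1}=G_m/\beta_m\ge m^2/K$ and $\psi_{2m-1}/\gamma_{2m+1}\ge1/m$. Hence $\pi_m\ge m^{1-M}/K$ for large odd $m$. By (4.5), $\sigma(m+1,i)\ge\frac13$ on one of the two odd residue classes of $m$ modulo $4$. This class contributes at least $i^{2-M}/K$, which dominates for large $i$. □

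**Lemma 4.5.** *There is $k_0$ such that $S(k,l)\ge4\rho_j^2$ for all $k,l\ge k_0$ with $l\notin\{k-1,k\}$. In case (U), for every fixed $k\geq k_0$, the quotient $S(k,l)/(1+\|x_l\|)$ is also bounded away from zero over these $l$.*

*Proof.* The indices $l=k+1$ and $l=k-2$ are covered by Lemma 4.4(a). For the others we compare $S=S(k,l)$ with $\bar S=\langle\bar g_k,v_j-v_i\rangle$.

If $k=2j$ and $l=k-3$, then $\bar S=\Delta_j\beta_j\xi_{j-1}$. Thus $\bar S^{-1}=O^*(\rho_j^{-1}R_j^{-1})$, while $S-\bar S=O^*(\varepsilon_j\rho_jR_j)$ by (4.7). Since $\rho_jR_j=\rho_j^2/\varepsilon_j^2$, we obtain $S\ge4\rho_j^2$.

In all remaining cases $i\notin\{j-1,j\}$. Since $\langle N_{j+1},v_j-v_i\rangle=\sigma(j+1,i)\ge0$, we have $\bar S\ge\Delta_j\sigma(j,i)$.

In case (U) let $m=\max\{i,j\}$. From (4.3) and (4.7) we get
$$K\bar S\ge\frac{\|v_i\|}{\Lambda_j^2}+\frac{R_m}{\Lambda_m},\qquad|S-\bar S|\le K\Lambda_j^a\varepsilon_j\|v_i\|+K\Lambda_m^a\varepsilon_mR_m.$$
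Hence $S\ge\bar S/2\ge4$ for large $k_0$. The second assertion follows because $1+\|x_l\|\le\|v_i\|+R_m/\Lambda_m$.

In case (B) let $m=\min\{i,j\}$. The iterates are bounded and $\|\bar g_k\|\le K\Delta_j$. So (4.7) gives
$$S\ge\Delta_j\big(\sigma(j,i)-Km^{a-M}\big)-Kj^{a-M}\rho_j-\gamma_k\langle e_4,x_l\rangle.$$
The last summand, $-\gamma_k\langle e_4,x_l\rangle$, is positive by Lemma 4.4(c). By (4.5) the bracket is at least $m^{-6}/K\ge j^{-6}/K$. Since $\Delta_j\ge\rho_jj^{-3}$, we conclude that $S\ge\rho_jj^{-9}/K\ge4\rho_j^2$. □

### 4.4. The objective functions

Suppose that $f$ is convex with Lipschitz-continuous gradient, and that for an exact BFGS sequence $\nabla f(x)=g_k$ holds precisely at $x=x_k$. Then $x_{k+1}$ minimizes $f$ on the $k$-th search line. By (2.1), any other minimizer on this line has gradient $g_{k+1}$, so the minimizer is unique. The sequence is therefore the only run of the method from its initial data.

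In the two proofs below we keep the indices $k\ge k_0$, with $k_0$ sufficiently large, and renumber them from zero at the end.

**Theorem 4.6.** *There are a closed convex set $C\subset\mathbb R^4$, a point $x_0$ and a symmetric positive definite matrix $B_0$ such that the BFGS method with exact line search, applied to $f=\frac12\operatorname{dist}(\cdot,C)^2$, has the following properties. Every line search has a unique solution, the step lengths $t_k$ are bounded, and*
$$\|\nabla f(x_k)\|=\operatorname{dist}(x_k,X_f)>1\quad\text{for all }k.$$

*Proof.* Take the sequence of case (U). Lemma 4.1 gives $\|\bar g_k\|\le K(2/3)^j$, so by (4.7)
$$g_k=(1+1/k)\,e_4+O\big((2/3)^{k/2}\big).$$
For $p_k=x_k-g_k$ we have
$$\langle g_k,p_k-p_l\rangle=S(k,l)+\langle g_k,g_l-g_k\rangle.$$
For $l=k-1$ this equals $(1+o(1))k^{-2}>0$. For $l\notin\{k-1,k\}$ it is at least $S(k,l)-1\ge\frac12S(k,l)$. By Lemma 4.5, the assumption of Lemma 2.2 holds, and this provides $C$.

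The values $f(x_k)=\frac12\|g_k\|^2$ decrease strictly and tend to $\frac12$. Hence $\|g_k\|>1$. The step lengths are bounded by Lemma 4.4(b). □

**Theorem 4.7.** *There is a positive integer $M$ with the following property. For all $0<\nu<1<L$ there is a convex function $f:\mathbb R^4\to\mathbb R$ with $L$-Lipschitz gradient and compact $X_f$, satisfying (1.1) with constant $\nu$, and there are $x_0$, $B_0$ and $k_0\ge1$ such that the BFGS method with exact line search gives*
$$f_k-f_{min}=\frac12\Big(\frac2{k+k_0}\Big)^{4M}\quad\text{for all }k\ge0.$$
*Every line search has a unique solution, and the iterates have exactly four cluster points. The matrices $B_k$ are bounded and the step lengths $t_k$ are unbounded.*

*Proof.* By decreasing $L>1$ and choosing $\mu<1$ close to one, we may assume that $L-\sqrt{L^2-L\mu}\ge\nu$. Take the sequence of case (B), and put $\varphi_k=(2/k)^{2M}$ and $f_k=\frac12\varphi_k^2$. By (4.7),
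$$g_k=\varphi_k\big(e_4+O(1/k)\big),\qquad\varphi_k/\rho_j\to1.\tag{4.14}$$
We verify the assumptions of Lemma 2.3.

Condition (a) follows from (4.14), because $\mu+\frac{(1-\mu)^2}{L-\mu}<1$.

For (c), note that $\langle g_k,x_k-p_l\rangle=S(k,l)+\langle g_k,g_l\rangle$ and $\langle g_k,g_l\rangle>0$. This expression equals $(1+o(1))\rho_j^2$ for $l\in\{k-1,k\}$, and is at least $4\rho_j^2$ otherwise. The right side of (c) is only $(\frac12+\frac1{2L}+o(1))\rho_j^2$.

For (b) and $l>k$ we have $S(k,l)\ge4\rho_j^2$, whereas $f_k+\frac1{2L}\|g_k-g_l\|^2\le3\rho_j^2$. For the finitely many $l<k$ we have $S(k,l)\ge0$, and
$$\|g_l-g_k\|\le\varphi_l-\varphi_k+K\varphi_l/l,\qquad\varphi_l-\varphi_k\ge\varphi_l/(l+1).$$
For large $k_0$ these inequalities imply
$$\|g_l-g_k\|^2\le(1+K/l)\,\varphi_l(\varphi_l-\varphi_k)<L(\varphi_l^2-\varphi_k^2)=2L(f_l-f_k).$$
This proves (b).

Lemma 2.3 now yields $f$ with $f_{min}=0$ and compact $X_f=C$, and Lemma 2.1 gives (1.1). The remaining assertions follow from Lemmas 4.2 and 4.4. □

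**Remark 4.8.** The examples carry over to three variants of the method.

(a) The substitution $\tilde x=B_0^{1/2}x$ turns either run into one with initial matrix $I$ and the same function values. The transformed function has a Lipschitz-continuous gradient, and it is restricted strongly convex by Lemma 2.1, with different constants.

(b) By Dixon's theorem [4], all updates in the convex Broyden class generate the same iterates from the same $x_0$ and $B_0$ when the line searches are exact and uniquely solvable. So the assertions about iterates and function values also hold for these methods, in particular for DFP.

(c) Since the step lengths in Theorem 4.6 are bounded, BFGS also fails with the safeguarded exact line search (LS4b) of [13], which truncates the step length at $t_{max}$, whenever $t_{max}$ is sufficiently large.

## 5. Conclusions

For restricted strongly convex functions with a Lipschitz-continuous gradient, the linear convergence of BFGS cannot be extended from Wolfe steps to exact steps without a further assumption. An affine set of minimizers suffices. A compact one guarantees convergence of the function values, but not at a linear rate. For an unbounded one the gradients can stay bounded away from zero, even when $L=\nu$. Exact steps always satisfy the Wolfe curvature condition, so it is the sufficient decrease condition that rules out these runs.

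We have not determined the worst polynomial rate for compact sets of minimizers. It lies between the bound $O(1/k)$ and our example, whose exponent is large and was not optimized. We also do not know whether the dimension four can be reduced.
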